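\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{prop}[subsection]{Proposition}
\newtheorem{cor}[subsection]{Corollary}
\newtheorem{defi}[subsection]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[subsection]{Remark}
\newtheorem{note}[subsection]{Note}
\newcommand{\D}[1]{\mathbb{#1}}
\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title[Projections of stretched Sierpi\'nski triangles]{Projections of positive length of nonuniform stretched Sierpi\'nski triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Sierpi\'nski triangle generated by three homotheties whose positive ratios add up to one has dimension one, and almost all of its projections have length zero. In this paper, we find the length of every projection of the nonuniform stretched Sierpi\'nski triangle with ratios $\frac14,\frac14,\frac12$. The directions of positive length form a dense family, described by a congruence modulo $4$, together with two sporadic directions. We also show that this behavior is rare. If the ratios are not integer powers of a single number, then exactly three directions give positive length, unless the ratios are $s^2$, $s(1-s)$, $1-s$, in which case exactly four do.
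\end{abstract}
\maketitle

\section{Introduction}
The size of the projections of a fractal set is a classical subject in geometric measure theory; see the surveys \cite{Fal, Sh}. By a theorem of Besicovitch, a purely unrectifiable planar set of finite length projects to a null set in almost every direction. The theorem does not identify the exceptional directions, and they are known only for special sets. We write $|A|$ for the Lebesgue measure of $A\subset\D R$.

\begin{defi}
Let $v_1=(0,0)$, $v_2=(1,0)$, $v_3=(\frac12,\frac{\sqrt3}2)$, and let $\mathbf r=(r_1,r_2,r_3)$ be positive numbers with $r_1+r_2+r_3=1$. Let $S_{\mathbf r}$ be the attractor of the mappings $x\mapsto r_ix+(1-r_i)v_i$. A nonzero linear functional $\pi$ on $\D R^2$, taken up to a scalar factor, is a \emph{tiling direction} of $S_{\mathbf r}$ if $|\pi(S_{\mathbf r})|>0$. The ratios are \emph{commensurable} if they are integer powers of a single number, and \emph{incommensurable} otherwise.
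\end{defi}

The set $T=\pi(S_{\mathbf r})$ is the attractor of three mappings
\begin{equation}\label{ifs}
f_i(x)=r_ix+d_i,\qquad r_i>0,\qquad r_1+r_2+r_3=1,
\end{equation}
whose fixed points are the numbers $\pi(v_i)$. Conversely, a system \eqref{ifs} without a common fixed point, taken up to an affine change of coordinate, comes from exactly one direction. We call $T$ a \emph{tile} if $|T|>0$. The following is a special case of a theorem of Schief \cite[Corollary~2.3]{Sc}.

\begin{prop}\label{schief}
Every tile contains an interval.
\end{prop}

In \cite{Ke}, Kenyon found the tiling directions for $\mathbf r=(\frac13,\frac13,\frac13)$: in suitable coordinates they are the rational slopes $p/q$, in lowest terms, with $3\mid p+q$. In \cite{LW}, Lagarias and Wang proved that tilings of the line by translates of one bounded region are periodic and rational, which applies to any number of mappings with a common ratio. In \cite{GH}, Gr\"ochenig and Haas computed the measure of such a tile when the digits form a complete residue system. For further results of Kenyon's type, again with a common ratio, see \cite{GK, Ts}. In \cite{Far}, Farkas proved that a one-dimensional planar self-similar set with the open set condition, other than a segment, projects onto an interval in only finitely many directions. A related algebraic problem, studied by Klarner \cite{Kl} and by Kolpakov and Talambutsa \cite{KT}, asks when affine mappings of the line generate a free semigroup.

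Pandey and Roychowdhury \cite{PR} studied optimal quantization for a measure supported on
\[S:=S_{(1/4,\,1/4,\,1/2)},\]
which they named the \emph{nonuniform stretched Sierpi\'nski triangle}. Its ratios happen to add up to one, and it projects onto the whole base of the triangle. In this paper, we ask which other projections of $S$ have positive length, and how special $S$ is in this respect. No result on quantization is used.

\subsection{Delineation}
Say that $\pi$ has \emph{type} $(a:b)$ if $(\pi(v_1-v_3),\pi(v_2-v_3))$ is proportional to $(a,b)$. In Theorem~\ref{ThA}, we prove that the tiling directions of $S$ are those of type $(2:3)$ or $(3:2)$, and those of type $(a:b)$ with $a,b$ coprime integers and $4\mid a+b$. In the last case, the orthogonal projection has length $\sqrt{3/(a^2-ab+b^2)}$. In Theorem~\ref{ThB}, we find all tiling directions of $S_{\mathbf r}$ for all incommensurable $\mathbf r$; there are only three or four. Section~5 contains an application to free semigroups and describes what remains open.

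\subsection{Significance of the work}
To our knowledge, these are the first analogues of Kenyon's theorem for triangles with unequal ratios. For equal ratios, the Fourier transform of a tile is an infinite product, and one studies the zeros of its factors. For $S$ it is a product of matrices, and the two sporadic directions come from a rational solution of a Riccati equation. Theorem~\ref{ThB} covers all but countably many triples $\mathbf r$, with no Diophantine hypothesis. It shows that the triangle of \cite{PR}, like Kenyon's, is exceptional in having infinitely many tiling directions.

\section{Basic definitions and lemmas}
Let $T$ be the attractor of \eqref{ifs}. For a word $\omega=\omega_1\cdots\omega_k$ over $\{1,2,3\}$, put $f_\omega=f_{\omega_1}\circ\cdots\circ f_{\omega_k}$ and $r_\omega=r_{\omega_1}\cdots r_{\omega_k}$. We call the sets $f_\omega T$ \emph{pieces}. Let $\Lambda$ be the multiplicative group generated by $r_1,r_2,r_3$. It is free abelian, and has rank one exactly when the ratios are commensurable. Write
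\[e(x)=e^{2\pi ix},\qquad \widehat F(\xi)=\int F(x)e(\xi x)\,dx,\qquad \phi=\widehat{\one_T}.\]

\begin{note}
Since $\sum_i|f_iT|=|T|$, we have
\begin{equation}\label{partition}
\one_T=\one_{f_1T}+\one_{f_2T}+\one_{f_3T}\quad\text{a.e.}
\end{equation}
Hence, $|f_\omega T\cap f_\tau T|=0$ whenever neither word is a prefix of the other.
\end{note}

Both of our theorems start from the following lemma.

\begin{lemma}\label{cut}
Let $T$ be a tile, let $c$ be an interior point of $T$, and put $H=(-\infty,c)\setminus T$. For any words $\omega,\tau$, the function $\one_{f_\tau H}-\one_{f_\omega H}$ is a.e.\ a finite sum $\sum_j n_j\one_{\lambda_jT+t_j}$ with $n_j\in\D Z$, $\lambda_j\in\Lambda$ and $t_j\in\D R$. If $r_\omega=r_\tau$, then
\begin{equation}\label{shift}
f_\tau(0)-f_\omega(0)=|T|\sum_jn_j\lambda_j.
\end{equation}
\end{lemma}
\begin{proof}
Let $(c-\varepsilon,c+\varepsilon)\subset T$, and let $\gamma$ be a word. Up to a null set, $T\setminus f_\gamma T$ is a finite disjoint union of pieces of diameter less than $r_\gamma\varepsilon$. The convex hull of such a piece cannot contain $f_\gamma(c)$, for the piece would then lie in $f_\gamma T$. So, up to a null set, $T\cap f_\gamma H$ is the disjoint union of those pieces that lie to the left of $f_\gamma(c)$.

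Choose a word $\kappa$ with $c\in f_\kappa T$, so long that the convex hull of $f_\kappa T$ lies in $T$. Then, the set $f_{\kappa\omega}H\setminus T=(-\infty,f_{\kappa\omega}(c))\setminus T$ does not depend on $\omega$. Therefore,
\[\one_{f_{\kappa\tau}H}-\one_{f_{\kappa\omega}H}=\one_{T\cap f_{\kappa\tau}H}-\one_{T\cap f_{\kappa\omega}H},\]
and applying $f_\kappa^{-1}$ gives the first assertion. If $r_\omega=r_\tau$, then $f_\tau H$ is the translate of $f_\omega H$ by $f_\tau(0)-f_\omega(0)$. As $f_\omega H$ differs from $(-\infty,0)$ by a bounded set, integration gives \eqref{shift}.
\end{proof}

The rest of this section is needed only in Section~4. We quote two known results.

\begin{prop}[Skolem--Mahler--Lech \cite{Le}]\label{sml}
Let $c_j$ and $z_j$, $1\le j\le n$, be nonzero complex numbers, with no quotient $z_i/z_j$, $i\ne j$, a root of unity. Then, $\sum_jc_jz_j^k=0$ for only finitely many $k\in\D Z$.
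\end{prop}

\begin{prop}[Ljunggren--Mills \cite{Lj, Mi}]\label{mills}
Let $n>m>p>0$ be integers, with $(n,m,p)$ not proportional to $(8,7,1)$, $(8,4,2)$ or $(8,6,4)$. Then, $x^n\pm x^m\pm x^p\pm1$ has at most one noncyclotomic irreducible factor over $\D Q$, counted with multiplicity.
\end{prop}

Let $K$ be the field of meromorphic functions generated over $\D C$ by the functions $e(t\xi)$, $t\in\D R$. For a multiplicative group $\Lambda'\subset(0,\infty)$, call a compactly supported integrable function $F$ \emph{$\Lambda'$-dependent} if the functions $\widehat F(\lambda\xi)$, $\lambda\in\Lambda'$, are linearly dependent over $K$. After clearing denominators, this means that there is a nontrivial finite relation
\begin{equation}\label{dep}
\sum_{\lambda\in\Lambda',\ t\in\D R}c_{\lambda,t}\,F\Big(\frac{x-t}\lambda\Big)=0\quad\text{a.e.}
\end{equation}
This property is preserved when $F(x)$ is replaced by $F(1-x)$.

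\begin{lemma}\label{germ}
Let $0<r<1$ and $\Lambda'\cap r^{\D Z}=\{1\}$. Suppose that $F$ is $\Lambda'$-dependent, takes finitely many values, vanishes on $(-\infty,0)$, and satisfies $F(rx)=F(x)$ for $0<x<\varepsilon$. Then, $F$ is a.e.\ constant on $(0,\varepsilon)$.
\end{lemma}
\begin{proof}
On $(0,\varepsilon)$ we have $F(x)=u(\log_rx)$, where $u$ has period $1$. Let $t$ be the least number for which some $c_{\lambda,t}$ in \eqref{dep} is nonzero. Looking just to the right of $t$, and using periodicity, we obtain $\sum_\lambda c_{\lambda,t}\,u(y-\log_r\lambda)=0$ for a.e.\ $y$. So, the $k$th Fourier coefficient of $u$ vanishes unless $\sum_\lambda c_{\lambda,t}\,e(-k\log_r\lambda)=0$. The numbers $\log_r\lambda$ are distinct modulo $\D Q$. By Proposition~\ref{sml}, $u$ is a.e.\ a trigonometric polynomial. Since it takes finitely many values, it is a.e.\ constant.
\end{proof}

\section{Lengths of the projections of $S$ in all directions}
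In this section, $T=T(a,b)$ is the attractor of
\[f_1(x)=\frac{x+a}4,\qquad f_2(x)=\frac{x+b}4,\qquad f_3(x)=\frac x2.\]
Notice that $0\in T\subset2T$. Until Theorem~\ref{ThA}, $a$ and $b$ are coprime integers. Put
\[m(\xi)=e(a\xi)+e(b\xi),\qquad M(\xi)=\begin{pmatrix}1&m(\xi)\\1&0\end{pmatrix},\qquad \Phi(\xi)=\begin{pmatrix}2\phi(2\xi)\\ \phi(\xi)\end{pmatrix}.\]
The entries of $\Phi$ are the Fourier transforms of $\one_{2T}$ and $\one_T$. By \eqref{partition}, we have $\one_{4T}=\one_{2T}+\one_{T+a}+\one_{T+b}$ a.e., and so
\begin{equation}\label{cocycle}
2\Phi(2\xi)=M(\xi)\Phi(\xi).
\end{equation}
We distinguish two cases by means of the entire function
\[\Delta(\xi)=\det\big(\Phi(\xi),\Phi(\xi+1)\big).\]

\begin{prop}\label{riccati}
If $T$ is a tile and $\Delta\equiv0$, then $\{a,b\}=\{2,3\}$ or $\{-2,-3\}$.
\end{prop}
\begin{proof}
By \eqref{partition}, $a\ne b$. Changing both signs and interchanging $a$ and $b$ if necessary, we assume that $a<b$ and $b>0$. By hypothesis, the meromorphic function $\Theta(\xi)=2\phi(2\xi)/\phi(\xi)$ has period $1$. For $0\le x<1$, consider the Laurent polynomials
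\[A_x(z)=\sum_n\one_{2T}(x+n)z^n,\qquad B_x(z)=\sum_n\one_T(x+n)z^n.\]
If $\xi$ is real and not a pole of $\Theta$, then for all $k\in\D Z$,
\begin{multline*}
\int_0^1e((\xi+k)x)\big(A_x(e(\xi))-\Theta(\xi)B_x(e(\xi))\big)\,dx\\
=2\phi(2\xi+2k)-\Theta(\xi)\phi(\xi+k)=0.
\end{multline*}
Hence, $A_x(e(\xi))=\Theta(\xi)B_x(e(\xi))$ for a.e.\ $x$. There are finitely many pairs $(A_x,B_x)$, and some pair $(A,B)$ with $B\ne0$ occurs on a set of positive measure. Thus, $\Theta(\xi)=\rho(e(\xi))$, where $\rho=A/B$. The lowest coefficient of $\rho$ at $z=0$ equals $1$, and \eqref{cocycle} gives
\begin{equation}\label{ric}
\rho(z)\big(\rho(z^2)-1\big)=z^a+z^b.
\end{equation}

Since $b>0$, the function $\rho$ has a pole at infinity, of order $h$ say, and $b=3h$. If $\rho$ had a pole at $0$, then $3$ would also divide $a$. If $\rho(0)=0$, then the lowest coefficient on the left of \eqref{ric} would be $-1$. So, $\rho(0)=1$. Let $k\geq1$ be the order of vanishing of $\rho-1$ at $0$. Then, $a=2k$, and so $d:=b-a$ is odd.

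Write $z^k/(\rho(z)-1)=P(z)/Q(z)$, where $P$ and $Q$ are coprime polynomials that do not vanish at $0$. Then, $\deg P-\deg Q=k-h$, and by \eqref{ric},
\[\rho(z)=1+\frac{z^kQ(z)}{P(z)}=(1+z^d)\frac{P(z^2)}{Q(z^2)}.\]
As $d$ is odd, the second expression shows that $z^d$ has a nonzero coefficient in the Taylor series of $\rho$. Hence, $k\le d=3h-2k$, i.e., $k\le h$.

Next, we count the finite poles of $\rho$ with multiplicity. By the first expression, there are exactly $\deg P$ of them. By the second, there are at least $\deg Q$, since $1+z^d$ cannot vanish at both square roots of a zero of $Q$. Hence, $k\ge h$. So, $(a,b)=(2h,3h)$, and $h=1$.
\end{proof}

In the other case, we follow zeros of the Fourier transform under halving of the frequency. This is a matrix form of an idea used for equal ratios in \cite{GH, Ke}. For $\xi\in\D Q/\D Z$, let $N(\xi)$ be the space of row vectors $u\in\D C^2$ such that $u\Phi(\xi')=0$ for every nonzero real number $\xi'\equiv\xi\pmod1$.

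\begin{lemma}\label{ann}
Let $T$ be a tile with $\Delta\not\equiv0$. Then,

$(i)$ $N(2\xi)M(\xi)\subset N(\xi)$;

$(ii)$ $N(\xi)\ne0$ for only finitely many $\xi$;

$(iii)$ $(1,1)\in N(0)$.
\end{lemma}
\begin{proof}
Part $(i)$ follows from \eqref{cocycle}. If $N(\xi)\ne0$, then the representative of $\xi$ in $[1,2)$ is a zero of $\Delta$, which gives $(ii)$. For an integer $k\ne0$, we have $(1,1)M(k)=(2,2)$. So, $(1,1)\Phi(k)=(1,1)\Phi(2^nk)$ for all $n\ge0$, and the Riemann--Lebesgue lemma gives $(iii)$.
\end{proof}

\begin{prop}\label{necessary}
If $T$ is a tile and $\Delta\not\equiv0$, then $4\mid a+b$.
\end{prop}
\begin{proof}
Suppose not. By Lemma~\ref{ann}, $(2,(-1)^a+(-1)^b)\in N(\frac12)$. If $a+b$ is odd, then $(1,0)\in N(\frac12)$. Otherwise, $a$ and $b$ are odd and congruent modulo $4$. Then, $(1,-1)M(\frac14)=(0,2i^a)$ lies in $N(\frac14)$, and so $(1,0)\in N(\frac18)$. In either case, $(1,0)\in N(2^{-j})$ for some $j\geq 1$. Thus, for every $n>j$,
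\[(1,0)M(2^{-j-1})\cdots M(2^{-n})\in N(2^{-n}).\]
The entries of this vector lie in $\D Z[e(2^{-n})]\cong\D Z[x]/(x^{2^{n-1}}+1)$. The homomorphism of this ring onto $\D Z/2\D Z$ given by $x\mapsto1$ sends each of the matrices to $\left(\begin{smallmatrix}1&0\\1&0\end{smallmatrix}\right)$, and the vector to $(1,0)$. So, the vector is never zero, which contradicts Lemma~\ref{ann}$(ii)$.
\end{proof}

\begin{prop}\label{length}
If $4\mid a+b$, then $|T|=\frac23$.
\end{prop}
\begin{proof}
Here $a$ and $b$ are odd, and $b-a\equiv2\pmod4$. We first show that $T$ is a tile, by the residue argument that gives uniqueness of nonadjacent binary representations (see \cite{MS}). Define $A_1=\{0\}$, $B_1=\emptyset$, and
\[A_{n+1}=2A_n\cup2B_n,\qquad B_{n+1}=(2A_n+a)\cup(2A_n+b).\]
By induction, $A_n$ consists of even integers and $B_n$ of odd integers, both unions are disjoint, $2\,\#A_n+\#B_n=2^n$, and
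\begin{equation}\label{patch}
2^nT=\bigcup_{j\in A_n}(2T+j)\cup\bigcup_{j\in B_n}(T+j).
\end{equation}
So, $T$ contains at least $2^{n-1}$ points of $2^{-n}\D Z$ for every $n$. As $T$ is compact, $|T|\ge\frac12$. By Proposition~\ref{riccati}, $\Delta\not\equiv0$, and Lemma~\ref{ann} applies.

\emph{Claim. $N(0)=\D C(1,1)$, and $N(\xi)\subset\D C(1,-1)$ for $\xi\ne0$.}

Let $\nu(\xi)$ be the exponent of $2$ in the order of $\xi\in\D Q/\D Z$. If $m(\xi)=0$, then $(b-a)\xi=\frac12$, and so $\nu(\xi)=2$.

If $\nu(\xi)\ge2$, then repeated halving of $\xi$ gives infinitely many points, at all of which $M$ is invertible. By Lemma~\ref{ann}, $N(\xi)=0$. If $\nu(\xi)=1$ and $u=(u_1,u_2)\in N(\xi)$, it follows that $uM(\eta)=0$ when $2\eta=\xi$. Hence, $u_1+u_2=0$.

Finally, let $\nu(\xi)=0$ and $0\ne u\in N(\xi)$. Let $\eta$ and $\eta'$ be the elements of odd order with $2\eta=\xi$ and $2\eta'=\eta$. The vector $uM(\eta+\frac12)=(u_1+u_2,-m(\eta)u_1)$ lies in $N(\eta+\frac12)$. By the preceding case,
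\begin{equation}\label{odd}
u_1+u_2=m(\eta)u_1.
\end{equation}
So, $u_1\ne0$, and $uM(\eta)=m(\eta)u_1(1,1)$ shows that $(1,1)\in N(\eta)$. Applying \eqref{odd} to this vector gives $m(\eta')=2$, i.e., $a\eta'=b\eta'=0$. Thus, $\eta'=\eta=\xi=0$, and \eqref{odd} gives $u_1=u_2$. The claim is proved.

Comparing measures, we see that the sets on the right of \eqref{patch} are disjoint up to null sets. By Proposition~\ref{schief}, the sequences $\alpha=\one_{A_n}$ and $\beta=\one_{B_n}$ therefore satisfy
\begin{equation}\label{tiling}
\sum_j\big(\alpha_j\one_{2T+j}+\beta_j\one_{T+j}\big)=1
\end{equation}
a.e.\ on an interval whose length tends to infinity with $n$. Whether \eqref{tiling} holds on $[k,k+1]$ depends only on the block $(\alpha_{k+j},\beta_{k+j})_{|j|\le w}$, where $w$ is fixed. For large $n$, the same block occurs at two integers $k<k+p$ in this interval. Repeating the part between them, we obtain sequences $\alpha,\beta\in\{0,1\}^{\D Z}$ of period $p$ that satisfy \eqref{tiling} a.e.\ on $\D R$.

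For $\xi\in\frac1p\D Z$, put $u(\xi)=\frac1p\sum_{j=0}^{p-1}(\alpha_j,\beta_j)e(j\xi)$. The Fourier coefficients of the left side of \eqref{tiling} are the numbers $u(\xi)\Phi(\xi)$. Hence, $u(\xi)\in N(\xi)$ and $u(0)\Phi(0)=1$. By the claim, $\alpha$ and $\beta$ have the same mean, and $\alpha_j+\beta_j$ is constant. This constant is not $0$, and it is not $2$ because $T\subset2T$. So, $u(0)=(\frac12,\frac12)$, and $1=u(0)\Phi(0)=\frac32|T|$.
\end{proof}

We can now give the length of every projection of $S$.

\begin{theorem}\label{ThA}
An orthogonal projection of $S$ whose type is not rational has length zero. If the type is $(a:b)$ with $a,b$ coprime integers, then the length is
\[\begin{cases}
\sqrt{3/(a^2-ab+b^2)}&\text{if }4\mid a+b,\\
\frac32\sqrt{3/7}&\text{if }(a:b)=(2:3)\text{ or }(3:2),\\
0&\text{otherwise.}
\end{cases}\]
\end{theorem}
\begin{proof}
For real $(a,b)\ne(0,0)$, define $\pi$ by $\pi(v_1-v_3)=\frac a3$ and $\pi(v_2-v_3)=\frac b3$. Then, $\pi(S)$ is a translate of $T=T(a,b)$, and $\|\pi\|^2=\frac4{27}(a^2-ab+b^2)$. The orthogonal projection has length $|T|/\|\pi\|$.

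If $T$ is a tile, then \eqref{shift} with $\omega=33$ and $\tau=1,2$ shows that $a,b\in|T|\,\D Q$. So, the type is rational. For coprime integers $a,b$, the result follows from Propositions~\ref{riccati}, \ref{necessary} and \ref{length}, together with $T(2,3)=[0,1]$.
\end{proof}

\section{Tiling directions for all incommensurable ratios}
We begin with an example. For $0<s<1$, let
\begin{equation}\label{example}
f_1(x)=s^2x,\qquad f_2(x)=s+s(1-s)x,\qquad f_3(x)=s+(1-s)x.
\end{equation}
The set $T_s=\{0\}\cup\bigcup_{n\ge0}[s^{2n+1},s^{2n}]$ satisfies $T_s\cup sT_s=[0,1]$. So, $f_2T_s\cup f_3T_s=[s,1]$, and $T_s$ is the attractor of \eqref{example}. We shall prove that for incommensurable ratios there are no other tiles except intervals.

\begin{note}\label{setup}
Until Theorem~\ref{ThB}, we assume that $\Lambda$ has rank $k\ge2$, and that $T$ is a tile but not an interval. We may take its convex hull to be $[0,1]$. Some point of $[0,1]$ is not covered by the three intervals $f_i[0,1]$, and one side of this point contains just one of them. After reflecting and renumbering, we have
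\[d_1=0\quad\text{and}\quad d_2,d_3>r_1.\]
Then, $\one_T(r_1x)=\one_T(x)$ on $[0,1]$, and $\one_T$ is not a.e.\ constant there. By Lemma~\ref{germ},
\begin{equation}\label{independent}
\one_T\text{ is not $\Lambda'$-dependent if }\Lambda'\cap r_1^{\D Z}=\{1\}.
\end{equation}
\end{note}

Let $\C E$ be the ring of finite formal sums $\sum_{\lambda\in\Lambda}c_\lambda(\xi)[\lambda]$ with $c_\lambda\in K$, where $[\lambda][\mu]=[\lambda\mu]$ and $[\lambda]c(\xi)=c(\lambda\xi)[\lambda]$. We identify the mapping $g(x)=\lambda x+t$ with $e(t\xi)[\lambda]\in\C E$. The ring acts on meromorphic functions by $[\lambda]\psi(\xi)=\lambda\psi(\lambda\xi)$, so that $g\phi=\widehat{\one_{gT}}$. Thus, \eqref{partition} becomes
\begin{equation}\label{rel1}
(1-f_1-f_2-f_3)\phi=0.
\end{equation}
The subring $\D C[\Lambda]$ is a ring of Laurent polynomials in $k$ variables, and its elements can be evaluated at characters $\chi:\Lambda\to\D C^*$. Let $\iota$ be the character $\iota(\lambda)=\lambda$. Setting $\xi=0$ in the coefficients of \eqref{rel1} gives
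\[L=1-[r_1]-[r_2]-[r_3],\qquad L(\iota)=0.\]

Lemma~\ref{cut} supplies a second relation. Put $H'=f_{12}H$ and $\ell=f_{21}(0)-f_{12}(0)=(1-r_1)d_2\ne0$. Then, $H'+\ell=f_{21}H$ and $r_1H'=f_{112}H$. So, the Fourier transforms of $\one_{H'+\ell}-\one_{H'}$ and $\one_{r_1H'}-\one_{H'}$ have the forms $C_0\phi$ and $C_1\phi$, where $C_0,C_1\in\C E$ are integer combinations of affine mappings. Write $\delta_t=e(t\xi)-1$. We have the identity
\[\delta_\ell f_1\delta_\ell-\delta_{r_1\ell}\delta_\ell-\delta_\ell\delta_{r_1\ell}(f_1-1)=0\]
between combinations of affine mappings. Apply it to $\one_{H'}$, with $g$ acting by $F\mapsto F\circ g^{-1}$, and take Fourier transforms. We obtain
\begin{equation}\label{rel2}
\big(\delta_\ell f_1C_0-\delta_{r_1\ell}C_0-\delta_\ell\delta_{r_1\ell}C_1\big)\phi=0.
\end{equation}
Dividing the coefficients of \eqref{rel2} by $\delta_\ell$ and letting $\xi\to0$ gives
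\[R=([r_1]-r_1)\,C,\]
where $C\in\D Z[\Lambda]$ is the value of $C_0$ at $\xi=0$. By \eqref{shift}, $C(\iota)=\ell/|T|\ne0$.

Let $G$ be a greatest common divisor of $L$ and $R$ in $\D C[\Lambda]$. Call $q\in\Lambda$ \emph{primitive} if it belongs to a basis of $\Lambda$.

\begin{lemma}\label{gcd}
Suppose that $G$ is not a unit. Then, $k=2$, the three ratios are distinct, and there are a primitive element $q$ and an ordering $i,j,l$ of the indices such that $r_i\in q^{\D Z}$, $r_j/r_l\in q^{\D Z}$, and $G\in\D C[q^{\D Z}]$ up to a unit.
\end{lemma}
\begin{proof}
An irreducible factor of $[r_1]-r_1$ has the form $[q]-c$, with $q$ primitive and $r_1\in q^{\D Z}$. Modulo this factor, $L\equiv(1-r_1)-[r_2]-[r_3]$. This is nonzero, since terms in different cosets of $q^{\D Z}$ cannot cancel and $r_2,r_3$ are not both in $q^{\D Z}$. So, $G=\gcd(L,C)$. We may therefore write $L=FG$ with $F,G\in\D Q[\Lambda]$, $G(\iota)\ne0$ and $F(\iota)=0$. In particular, $L$ is reducible. If $k=3$, or if two ratios coincide, then the distinct ratios form a basis of $\Lambda$, and $L$ is linear in this basis and hence irreducible. Thus, $k=2$ and the ratios are distinct.

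Let $A\mapsto A^*$ be the involution $[\lambda]\mapsto[\lambda^{-1}]$, and call $A$ \emph{reciprocal} if $A^*=\pm[\lambda]A$ for some $\lambda$. The factor $F$ is not reciprocal, because $F(\iota)=0$ while $L^*(\iota)=1-\sum r_i^{-1}\ne0$.

We show that $G$ is reciprocal. Each $\theta\in\operatorname{Hom}(\Lambda,\D Z)\cong\D Z^2$ gives a specialization $[\lambda]\mapsto x^{\theta(\lambda)}$. Suppose that $A$ is not reciprocal. Then, the finitely many elements $A^*\pm[\lambda\mu]^{-1}A$, with $\lambda,\mu$ in the support of $A$, are nonzero. For $\theta$ outside finitely many lines they remain nonzero, and so the specialization of $A$ is not reciprocal. If $A$ has rational coefficients, this specialization has a noncyclotomic irreducible factor in $\D Q[x,x^{-1}]$. On the other hand, for $\theta$ outside finitely many lines, the specialization of $L$ is a unit times a quadrinomial covered by Proposition~\ref{mills}. Hence, $F$ and $G$ cannot both be nonreciprocal.

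Now, let $G(\chi)=0$, and put $\chi_i=\chi(r_i)$. Since $G$ is reciprocal, $\sum\chi_i=\sum\chi_i^{-1}=1$, which implies $\prod(1-\chi_i)=0$. By the Nullstellensatz, each irreducible factor of $G$ divides some $[r_i]-1$. So, it has the form $[q]-\zeta$, with $q$ primitive and $r_i\in q^{\D Z}$. It also divides $[r_j]+[r_l]$, whence $r_j/r_l\in q^{\D Z}$.

Suppose that another factor gives a different group $q'^{\,\D Z}$. It belongs to another index, say $j$. Then, $r_i$ and $r_j$ are multiplicatively independent, $r_l/r_j\in r_i^{\D Q}$, and $r_l/r_i\in r_j^{\D Q}$. This forces $r_l=r_ir_j$. But then $L\equiv-2[r_j]$ modulo $[r_i]-1$, which is a contradiction.
\end{proof}

\begin{lemma}\label{eliminate}
If $\Lambda=\Lambda'\times p^{\D Z}$ with $p\neq 1$, and $G\in\D C[\Lambda']$ up to a unit, then $\one_T$ is $\Lambda'$-dependent.
\end{lemma}
\begin{proof}
The \emph{width} of a finite subset of $\Lambda$ is the difference between its largest and smallest exponents of $p$. Let $w\ge1$ and $w'$ be the widths of the sets of $\lambda$ that occur in \eqref{rel1} and \eqref{rel2}, respectively. Fix a basis of $\Lambda'$. Let $\C B_n$ be the set of $\lambda\in\Lambda$ whose exponent of $p$ lies in $[0,w+w')$ and whose other $k-1$ exponents lie in $[0,n)$.

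Divide \eqref{rel2} by $\delta_\ell$. Multiply both relations on the left by all $[\mu]$ for which only terms $[\lambda]\phi$ with $\lambda\in\C B_n$ appear. This gives $w'n^{k-1}+O(n^{k-2})$ linear relations over $K$ of the first kind, and $wn^{k-1}+O(n^{k-2})$ of the second kind. Their coefficients are holomorphic at $\xi=0$, where they reduce to $[\mu]L$ and $[\mu]R$.

These reductions are linearly independent. Indeed, a linear relation between them has the form $AL+BR=0$, where $B=0$ or the support of $B$ has width less than $w$. But $L/G$ divides $B$, and its support has width $w$. So, $B=0$, and then $A=0$.

A minor that is nonzero at $\xi=0$ is nonzero in $K$, and so our relations are independent over $K$. Since $\#\C B_n=(w+w')n^{k-1}$, the functions $[\lambda]\phi$, $\lambda\in\C B_n$, span a space of dimension $O(n^{k-2})$ over $K$. As $\C B_n$ contains $n^{k-1}$ elements of $\Lambda'$, the lemma follows.
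\end{proof}

\begin{prop}\label{reduction}
After interchanging $f_2$ and $f_3$ if necessary, there are $q\in(0,1)$ and positive integers $\alpha,\beta$ such that $q,r_3$ is a basis of $\Lambda$, $r_1=q^\alpha$, $r_2=q^\beta r_3$, and $\one_T$ is $q^{\D Z}$-dependent.
\end{prop}
\begin{proof}
If $G$ were a unit, we could apply Lemma~\ref{eliminate} to the kernel $\Lambda'$ of a surjection $\Lambda\to\D Z$ that does not vanish at $r_1$. This would contradict \eqref{independent}. So, Lemma~\ref{gcd} applies, and we may take $q<1$ there. By Lemma~\ref{eliminate}, $\one_T$ is $q^{\D Z}$-dependent. Since $q$ is primitive, \eqref{independent} gives $r_1\in q^{\D Z}$. The index $i$ in Lemma~\ref{gcd} must be $1$, for otherwise all three ratios would lie in $q^{\D Z}$. Hence, $1\ne r_2/r_3\in q^{\D Z}$, and the proposition follows.
\end{proof}

Thus, $\phi$ satisfies a difference equation in the single dilation $q$. To exploit it, we use solutions in Hahn series, a tool from the theory of Mahler equations (see \cite{Ro}).

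\begin{prop}\label{classification}
The mappings $f_1,f_2,f_3$ are given by \eqref{example}, with $s=q^\beta$.
\end{prop}
\begin{proof}
Put $Y=[q]$, so that $f_1=Y^\alpha$. Let $\C D\subset\C E$ be the subring generated by $K$ and $Y^{\pm1}$; it is normalized by $f_3$. The left ideal $\C I=\{A\in\C D:A\phi=0\}$ is nonzero by Proposition~\ref{reduction}. So, $\C M=\C D\phi\cong\C D/\C I$ has finite dimension over $K$. Put
\[\psi=(1+f_3^{-1}f_2)\phi,\qquad \C M_1=\C D(1-f_1)\phi,\qquad \C M_2=\C D\psi.\]
Both $\C M_1$ and $\C M_2$ lie in $\C M$. By \eqref{rel1}, $(1-f_1)\phi=f_3\psi$, and therefore
\begin{equation}\label{modules}
\C M_1=[r_3]\C M_2\quad\text{and}\quad\dim_K\C M_1=\dim_K\C M_2.
\end{equation}
If $\C M_1=\C M$, then $\C M_2=\C M$ and $[r_3]\C M=\C M$. This makes $\one_T$ $r_3^{\D Z}$-dependent, contrary to \eqref{independent}. So, $\C M_1\ne\C M$.

Let $\C H\supset K$ be the field of Hahn series $h=\sum_{t\in\D R}c_te(t\xi)$ whose support $\{t:c_t\ne0\}$ contains no infinite strictly increasing sequence. For $h\ne0$, let $\deg h$ be the largest element of its support. For $\zeta^\alpha=1$, let $\C H_\zeta$ be $\C H$ with the action of $\C E$ given by
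\[Yh(\xi)=\zeta h(q\xi),\qquad[r_3]h(\xi)=h(r_3\xi),\]
and let $K_\zeta$ be its submodule $K$. A support that is invariant under multiplication by $q^{\pm1}$ is contained in $\{0\}$. Hence, $\zeta$ is the only complex eigenvalue of $Y$ on $\C H_\zeta$, and so
\begin{equation}\label{hom}
\operatorname{Hom}_{\C D}(K_{\zeta'},\C H_\zeta)=0\quad\text{for }\zeta'\ne\zeta.
\end{equation}
In particular, the simple $\C D$-modules $K_\zeta$ are pairwise nonisomorphic. The mapping $\sum c_iY^i\mapsto(\sum c_i\zeta^i)_\zeta$ identifies $\C D/\C D(1-f_1)$ with $\bigoplus_{\zeta^\alpha=1}K_\zeta$. The image of $\C I$ is then a sum of some of the summands. Thus, for some set $Z$ of $\alpha$th roots of unity,
\begin{equation}\label{split}
\C I/\big(\C I\cap\C D(1-f_1)\big)\cong\bigoplus_{\zeta\notin Z}K_\zeta,\qquad \C M/\C M_1\cong\bigoplus_{\zeta\in Z}K_\zeta,
\end{equation}
where $\phi$ corresponds to $(1,\dots,1)$. Since $\C M_1\neq\C M$, the set $Z$ is not empty.

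\emph{Claim. We have $d_2=d_3$, and $\zeta^\beta=-1$ for every $\zeta\in Z$.}

Fix $\zeta\in Z$, and let $W=\{h\in\C H_\zeta:\C Ih=0\}$. Then, $1\in W$. Also, $W$ has finite dimension over $\D C$. Indeed, take $0\ne\sum c_iY^i\in\C I$. If $0\ne h\in W$, then two of the numbers $\deg c_i+q^i\deg h$, with $c_i\neq0$, must coincide. So, $\deg$ takes finitely many values on $W\setminus\{0\}$, and their number bounds $\dim W$.

In $\C H_\zeta$, define
\[h_0=1,\qquad g_j=(f_2+f_3)h_j,\qquad h_{j+1}=\sum_{n\ge0}f_1^ng_j.\]
Explicitly, $g_j(\xi)=\zeta^\beta e(d_2\xi)h_j(r_2\xi)+e(d_3\xi)h_j(r_3\xi)$. By induction, $h_j$ is supported in $[0,1]$, and $g_j$ in $[\min(d_2,d_3),1]\subset(r_1,1]$. So, the terms $f_1^ng_j$ are supported in disjoint compact intervals decreasing to $0$. Their sum is therefore a Hahn series, and $(1-f_1)h_{j+1}=g_j$.

We show that $h_j\in W$ implies $h_{j+1}\in W$. Suppose that $A\in\C D$ and $A(1-f_1)\in\C I$. By \eqref{rel1}, the element $f_3^{-1}A(f_2+f_3)$ of $\C D$ annihilates $\phi$. So, it lies in $\C I$ and annihilates $h_j$. This gives $A(1-f_1)h_{j+1}=0$. Consequently, $B\mapsto Bh_{j+1}$ defines a $\C D$-homomorphism from the first module in \eqref{split} to $\C H_\zeta$. It is zero by \eqref{hom}, and so $h_{j+1}\in W$. It follows that the $h_j$ are linearly dependent over $\D C$.

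Suppose that $d_2\ne d_3$. Let $\Sigma_j$ and $\Gamma_j$ be the closures of the supports of $h_j$ and $g_j$. We prove by induction that the $j$th derived set of $\Sigma_j$ is $\{0\}$; this is clear for $j=0$. We have
\[\Gamma_j\subset f_2\Sigma_j\cup f_3\Sigma_j\quad\text{and}\quad f_2\Sigma_j\subset\Gamma_j\cup f_3\Sigma_j.\]
Taking derived sets commutes with finite unions. So, the $j$th derived set of $\Gamma_j$ lies in $\{d_2,d_3\}$ and contains $d_2$. As $\Sigma_{j+1}=\{0\}\cup\bigcup_nr_1^n\Gamma_j$, its $(j+1)$th derived set is $\{0\}$, which completes the induction. Since $\Sigma_0\cup\dots\cup\Sigma_{j-1}$ has empty $j$th derived set, no $h_j$ is a linear combination of its predecessors. This is a contradiction, and so $d_2=d_3$.

Now, $f_3(t)>f_2(t)$ for $t>0$. If $\zeta^\beta\ne-1$, then $\deg h_j=f_3^j(0)$ for all $j$. These numbers are distinct, which again makes the $h_j$ independent. The claim is proved.

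Put $d=d_2=d_3$ and $s=q^\beta$. Then, $f_2(x)=f_3(sx)$ and $f_3(1)=1$. Moreover, $\psi=(1+Y^\beta)\phi$ is the Fourier transform of $V=\one_T+\one_{sT}$. By the claim and \eqref{split}, $\psi\in\C M_1$. Now, \eqref{modules} gives $\C M_2=\C M_1=[r_3]\C M_2$, and so $V$ is $r_3^{\D Z}$-dependent. Since $V(r_1x)=V(x)$ on $(0,s)$, Lemma~\ref{germ} shows that $V$ is a.e.\ constant on $(0,s)$. The constant is not zero, and so the compact set $T\cup sT$ contains $[0,s]$. Therefore,
\begin{equation}\label{last}
T=r_1T\cup f_3\big([0,s]\cup T\big).
\end{equation}

Near $1$, the sets $T$ and $f_3T$ agree. Lemma~\ref{germ}, applied to $\one_T(1-x)$ with $r=r_3$ and $\Lambda'=q^{\D Z}$, shows that $\one_T$ is a.e.\ constant just to the left of $1$. As $T$ has positive measure in every neighborhood of $1$, the component of $T$ containing $1$ is an interval $[t,1]$ with $t<1$. If $t>s$, then \eqref{last} shows that this component equals $f_3[t,1]$, which is impossible. So, $t\le s$, and \eqref{last} becomes $T=r_1T\cup[d,1]$. In particular, $d=t\le s$.

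On the other hand, $|T\cap sT|=0$ by \eqref{partition}. Thus, $[d,1]\cap[sd,s]$ is null, and $s\le d$. Hence, $d=s$, $r_3=1-s$, $r_2=s(1-s)$ and $r_1=s^2$.
\end{proof}

\begin{theorem}\label{ThB}
Let $r_1,r_2,r_3$ be incommensurable positive numbers with sum one. Then, $S_{\mathbf r}$ projects onto an interval in exactly three directions. If the ratios are $s^2$, $s(1-s)$, $1-s$ in some order, then there is exactly one more tiling direction, and the projection in that direction is similar to $T_s$. Otherwise, there is no other tiling direction.
\end{theorem}
\begin{proof}
The attractor is an interval exactly when the three images of its convex hull lie side by side. Up to an affine change of coordinate, such a system is determined by the index of the middle image. This gives three directions. By Proposition~\ref{classification}, every other tiling direction comes from a numbering of the ratios as $(s^2,s(1-s),1-s)$. Conversely, by \eqref{example}, each such numbering gives one further tiling direction.

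It remains to exclude two different numberings, with parameters $s$ and $t$. If $s=t$, then two ratios coincide, and so $1-s\in\{s,s^2\}$. If $s\ne t$, then $1-t\in\{s^2,s(1-s)\}$ and $1-s\in\{t^2,t(1-t)\}$. Taking the first option in both gives $s+t=1$ and $s=s^2$. Taking the second in both gives $st=1$. Neither is possible. So, by symmetry, we may assume that $1-t=s^2$ and $1-s=t(1-t)$. Then, $s^2+s^3=1$ and $1-s=s^5$. In every case $1-s$ is a power of $s$, contrary to incommensurability.
\end{proof}

\section{Some results and observations}
The tiling directions of $S$ are dense, since they include all types $(4i+1:4j+3)$ with $i,j\in\D Z$. Table~\ref{tab} lists the first few. Interchanging $a$ and $b$ corresponds to the mirror symmetry of $S$. The type $(-1:1)$ is the projection onto the base, and the type $(1:3)$ gives a copy of $T_{1/2}$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
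\begin{tabular}{|c|c||c|c|}
\hline
type&length&type&length\\
\hline
$(-1:1)$&$1$&$(-1:5)$&$\sqrt{3/31}$\\
$(2:3)$&$\frac32\sqrt{3/7}$&$(5:7)$&$\sqrt{3/39}$\\
$(1:3)$&$\sqrt{3/7}$&$(1:7)$&$\sqrt{3/43}$\\
$(3:5)$&$\sqrt{3/19}$&$(-3:7)$&$\sqrt{3/79}$\\
\hline
\end{tabular}
\medskip
\caption{The tiling directions of $S$ with $|a|\le b\le7$.}\label{tab}
\end{table}

Theorem~\ref{ThA} also decides the freeness problem of \cite{Kl, KT} for the slopes $2,4,4$.

\begin{cor}
Let $a,b$ be coprime integers. The mappings $2x$, $4x+a$, $4x+b$ freely generate a semigroup if and only if $4\mid a+b$ or $\{a,b\}=\pm\{2,3\}$. For all other coprime pairs, the projection of $S$ of type $(a:b)$ has Hausdorff dimension less than one.
\end{cor}
\begin{proof}
The three mappings are $x\mapsto-f_i^{-1}(-x)$, with $f_i$ as in Section~3. So, freeness means that the mappings $f_\omega$ are distinct.

Suppose that they are distinct. The number $c_n$ of words with $r_\omega=2^{-n}$ satisfies $c_0=c_1=1$ and $c_n=c_{n-1}+2c_{n-2}$, so that $c_n\ge2^{n-1}$. The corresponding points $f_\omega(0)\in T\cap2^{-n}\D Z$ are distinct, and hence $|T|\ge\frac12$.

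Suppose instead that $f_\omega=f_\tau$ with $\omega\ne\tau$. Neither word is a prefix of the other, and so $\omega\tau$ and $\tau\omega$ are distinct words of the same length that give the same mapping. Omitting one of them from the words of that length, we obtain a system for $T$ whose ratios have sum less than one. Thus, $\dim_HT<1$. The corollary now follows from Theorem~\ref{ThA}.
\end{proof}

\begin{remark}
We have not classified the tiling directions for the commensurable triples other than $(\frac14,\frac14,\frac12)$, and Kenyon's theorem covers only $(\frac13,\frac13,\frac13)$. Some of the remaining triples have more than four. For example, if $s^2+s^3=1$, then the triangle with ratios $s^2,s^5,s^6$ has both $T_s$ and $T_{s^3}$ among its projections, up to similarity, besides the three intervals. We do not know whether Kenyon's triangle and $S$ are, up to the order of the ratios, the only triangles $S_{\mathbf r}$ with infinitely many tiling directions.
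\end{remark}

\end{document}
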